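# The exact exponent in the strong approximation of convex M-estimators by sums of iid vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex criterion that is not smooth, the Bahadur representation approximates $\sqrt n(\alpha_n-\alpha_*)$ by a normalized sum of iid vectors with an almost sure error of about $n^{-1/4}$. We show that another sequence of iid vectors, with the same law, achieves the error $n^{-3/8}$, up to a power of $\log n$. This holds in every fixed dimension and for every convex criterion, provided that the subgradient has an exponential moment, the risk is smooth enough near its minimum, and the Hessian and score covariance are nonsingular. The exponent $3/8$ is the best possible in this class: for a sample quantile, no iid sequence gives the error $o(n^{-3/8})$.

*Key words and phrases.* M-estimation, convex minimization, strong invariance principle, Bahadur representation, sample quantiles.

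## 1. Introduction

Let $\alpha_n$ minimize the average of a convex criterion over $n$ independent and identically distributed (iid) observations. Haberman (1989) proved that such estimators are asymptotically normal. Niemiro (1992) approximated the whole sequence $(\alpha_n)$, almost surely, by sums of iid vectors. For criteria of the least absolute deviations (LAD) type, his error on the $\sqrt n$ scale is $n^{-1/4}$ up to logarithms, as in Bahadur (1966). The logarithmic factors were studied further by Arcones (1996) and He and Shao (1996). By Kiefer (1967), the power of $n$ cannot be improved as long as the summands are the scores of the observations.

This paper determines how good the approximation can be when the summands may be any iid vectors on the same probability space. Equivalently, we ask how closely $n(\alpha_n-\alpha_*)$ can follow a single Brownian path. For sample means, this is the problem solved by Komlós, Major and Tusnády (1975, 1976). Under the moment, smoothness and nondegeneracy conditions of Section 2, we prove that the error $n^{-3/8}$ is attainable up to logarithms (Theorem 1). For sample quantiles, $o(n^{-3/8})$ is not attainable (Theorem 2). To our knowledge, both statements are new even for the sample median.

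The closest earlier results concern quantile processes. Csörgő and Révész (1978), and Portnoy (2012) for regression, obtained Gaussian approximations with an error near $n^{-1/2}$. These prescribe the law of the approximating variable for each $n$, but not the joint law for different $n$. With the joint law prescribed, Deheuvels (1998) showed that the Bahadur–Kiefer rate is optimal for approximating all quantiles at once by a Kiefer process. Deheuvels (2000) reached $n^{-3/8}$ and smaller errors with iterated Kiefer processes, which are not Gaussian. Theorem 1 shows that the obstruction disappears for a single estimator.

The results are stated in Section 3 and proved in Section 4. Section 5 contains examples.

## 2. Definitions and assumptions

Let $Z,Z_1,Z_2,\dots$ be iid elements of a measurable space. Let $f(\alpha,z)$, $\alpha\in\mathbf R^d$, be real valued and measurable in $z$. Put
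$$Q(\alpha)=\mathbf Ef(\alpha,Z),\qquad Q_n(\alpha)=\frac1n\sum_{i=1}^nf(\alpha,Z_i).$$
The following conditions are in force throughout.

(i) The function $f(\cdot,z)$ is convex for every $z$.

(ii) The risk $Q$ is finite everywhere.

(iii) The risk has exactly one minimizer $\alpha_*$.

We denote by $\alpha_n$ any measurable minimizer of $Q_n$, and give it an arbitrary value if there is none. We denote by $g(\alpha,z)$ a subgradient of $f(\cdot,z)$ at $\alpha$, measurable in $z$. Such selections exist by the Appendix of Niemiro (1992). Write
$$S_n=\sum_{i=1}^ng(\alpha_*,Z_i),\qquad V=\operatorname{var}g(\alpha_*,Z).$$
Theorem 1 needs four more conditions.

(iv) For every $\alpha$ near $\alpha_*$ there is $\lambda>0$ with $\mathbf Ee^{\lambda|g(\alpha,Z)|}<\infty$.

(v) Near $\alpha_*$, the gradient $\mathbf DQ$ exists and is Lipschitz.

(vi) For a positive definite matrix $H$, $\;|\mathbf DQ(\alpha)-H(\alpha-\alpha_*)|=O(|\alpha-\alpha_*|^{7/4})$ as $\alpha\to\alpha_*$.

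(vii) The matrix $V$ is nonsingular.

Condition (iv) is Niemiro's condition (v), and (vi) is his condition (vii) with $s=1/2$. Both (v) and (vi) hold if $Q$ has a Lipschitz, positive definite Hessian near $\alpha_*$. No smoothness of $f$ is assumed.

## 3. Main results

**Theorem 1.** *Assume* (iv)–(vii). *There are a constant $\kappa$ and, on an extension of the probability space, iid vectors $\xi_1,\xi_2,\dots$ distributed as $g(\alpha_*,Z)$, whose sums $S_n'=\xi_1+\dots+\xi_n$ satisfy*
$$\sqrt n(\alpha_n-\alpha_*)=-H^{-1}\frac{S_n'}{\sqrt n}+O\big(n^{-3/8}(\log n)^\kappa\big)\tag{3.1}$$
*with probability* 1. *The same holds with $S_n'$ replaced by $W(n)$, for a Brownian motion $W$ with covariance matrix $V$.*

Sample $\tau$-quantiles correspond to $f(\alpha,z)=(\alpha-z)_+-(-z)_+-\tau\alpha$. Under the hypothesis of the next theorem, they satisfy (i)–(vii).

**Theorem 2.** *Let $0<\tau<1$. Suppose that the real variable $Z$ has a positive Lipschitz density near its $\tau$-quantile $\alpha_*$, and let $\alpha_n$ be a sample $\tau$-quantile. Let $S_n'$ be the partial sums of any iid real sequence on any extension of the probability space. Then, with probability* 1,
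$$\limsup_{n\to\infty}\;n^{3/8}\Big|\sqrt n(\alpha_n-\alpha_*)-\frac{S_n'}{\sqrt n}\Big|>0 .$$

Applying Theorem 2 to one coordinate of the coordinatewise median shows that the exponent in (3.1) is optimal for every $d$. This is optimality over the class (i)–(vii). Smoother criteria can do better: Theorem 5 of Niemiro (1992) gives the exponent $(1+s)/4$ under a Hölder condition of index $s$. We have not tried to find the best $\kappa$.

Here is an informal account of the exponent, on the scale of $n(\alpha_n-\alpha_*)$. Observe this path once every $m$ steps. An increment of the Bahadur remainder has size $m^{1/4}$, and comes from about $m^{1/2}$ observations whose kinks are crossed. Up to time $n$, the observed path crosses a given kink about $(n/m)^{1/2}$ times, and its steps have size $m^{1/2}$. One observation therefore changes the likelihood of the observed path by a relative amount $(n/m)^{1/4}m^{-1/2}$.

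It follows that, given the observed path, an increment of the remainder has conditional mean at most $(n/m)^{1/4}$. Only the conditional mean has to be paid for in a coupling. The cost of resolution $m$ is thus $\min\{m^{1/4},(n/m)^{1/4}\}\le n^{1/8}$.

The proof borrows the dyadic organization of Komlós, Major and Tusnády (1975), and two ideas from differential privacy. The first is that a statistic whose likelihood hardly depends on any one observation is nearly uncorrelated with centered sums [Dwork et al. (2015)]. The second is the binary tree noise of Dwork, Naor, Pitassi and Rothblum (2010) and Chan, Shi and Song (2011).

## 4. Proofs

Until the proof of Theorem 2, assume (iv)–(vii). After an affine change of the parameter, $\alpha_*=0$ and $H=I$. Fix $\delta>0$ such that (iv) and (v) hold on the closed ball of radius $10d\delta$. On this ball, $G(\alpha):=\mathbf DQ(\alpha)=\mathbf Eg(\alpha,Z)$.

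Time is denoted by $s$ or $t$. It is divided into blocks $I_0=\{1,2\}$ and $I_b=\{2^b+1,\dots,2^{b+1}\}$, $b\ge1$. We also write $\bar I_b=[2^b,2^{b+1}]$. Constants $C$ depend only on $f$ and the law of $Z$. The notation
$$u\lesssim v\quad\text{means}\quad u\le C(b+1)^Cv,$$
where $b$ is the index of the block under discussion. We write $\lesssim_c$ when that index is $c$. Almost sure inequalities are asserted for all sufficiently large $b$.

Bernstein's inequality will be used in the following form. If independent centered vectors are bounded by $M$ and their second moments add up to $v$, then their sum $\Sigma$ satisfies
$$\mathbf P\big(|\Sigma|>(b+1)^2(\sqrt v+M)\big)\le Ce^{-b^2/C}.\tag{4.1}$$
This allows us to bound $2^{Cb}$ sums simultaneously and then apply the Borel–Cantelli lemma.

We also need a strong approximation for sums.

**Lemma 1** [Götze and Zaitsev (2009)]. *Let $\xi$ be a centered vector in $\mathbf R^d$ with nonsingular covariance matrix and $\mathbf E|\xi|^{16}<\infty$. For every $n$, one can construct iid copies $\xi_i$ of $\xi$ and iid centered normal vectors $\gamma_i$ with the same covariance so that*
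$$\mathbf E\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-\gamma_i)\Big|^{16}\le C_0\,n\,\mathbf E|\xi|^{16}.$$
*The constant $C_0$ depends only on $d$ and on an upper bound for the condition number of the covariance matrix.*

Convexity lets us control subgradients by second differences. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis, put
$$\Omega(\alpha,\rho,z)=\frac1\rho\sum_{l=1}^d\big[f(\alpha+2\sqrt d\rho\,\mathbf e_l,z)+f(\alpha-2\sqrt d\rho\,\mathbf e_l,z)-2f(\alpha,z)\big]$$
and $\Gamma(z)=|g(0,z)|+\Omega(0,5\sqrt d\,\delta,z)$.

**Lemma 2.** (a) *If $|\beta-\alpha|\le\rho$, then $|g(\beta,z)-g(\alpha,z)|\le\Omega(\alpha,\rho,z)$.*

(b) *The variable $\Gamma(Z)$ has an exponential moment. If $|\alpha|\le\delta$ and $\rho\le2\delta$, then $\Omega(\alpha,\rho,z)\le C\Gamma(z)$ and $\mathbf E\Omega(\alpha,\rho,Z)\le C\rho$.*

(c) *Let $\rho\le2\delta$, and let $Y$ be normal with any mean and with covariance at least $\sigma^2I$. Then, for each fixed $z$,*
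$$\mathbf E\,\Omega(Y,\rho,z)\mathbf 1\{|Y|\le\delta\}\le C\Gamma(z)\rho/\sigma .$$

*Proof.* The function $R(\beta)=f(\beta,z)-f(\alpha,z)-(\beta-\alpha)^{\mathrm T}g(\alpha,z)$ is convex and nonnegative. The ball $|\beta-\alpha|\le2\rho$ lies in the convex hull of the points $\alpha\pm2\sqrt d\rho\,\mathbf e_l$, so $R\le\rho\,\Omega$ on this ball. Hence the subgradients of $R$ on the concentric ball of radius $\rho$ have norm at most $\Omega$. This proves (a).

By (a), $f(\cdot,z)$ is $\Gamma(z)$-Lipschitz on the ball of radius $5\sqrt d\,\delta$, which gives $\Omega\le C\Gamma$. The exponential moment follows from (iv) and the inequality
$$f(x,z)+f(-x,z)-2f(0,z)\le x^{\mathrm T}\big(g(x,z)-g(-x,z)\big).$$
The bound on $\mathbf E\Omega$ follows from (v).

For (c), extend $f(\cdot,z)$ from that ball to a convex $\Gamma(z)$-Lipschitz function on $\mathbf R^d$. Its second differences are nonnegative, so the indicator may be dropped. Its convolution with $N(0,\sigma^2I)$ has second derivatives bounded by $\Gamma(z)/\sigma$. □

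For $i\in I_b$ and $|\alpha|\le\delta$, define
$$g_i(\alpha,z)=g(\alpha,z)\mathbf 1\{\Gamma(z)\le(b+1)^2\},\qquad h_i(\alpha,z)=g_i(\alpha,z)-g_i(0,z),$$
$$K_t(\alpha)=\sum_{i\le t}\big[h_i(\alpha,Z_i)-\mathbf Eh_i(\alpha,Z)\big].$$
Almost surely, the truncation affects only finitely many observations. Its effects on the means are summable. Hence, almost surely and uniformly in $t$ and $|\alpha|\le\delta$,
$$\sum_{i\le t}g(\alpha,Z_i)=S_t+tG(\alpha)+K_t(\alpha)+O(1).\tag{4.2}$$

The next lemma carries the Bahadur expansion one step further. For quantiles, an iteration of this kind appears in Deheuvels (2000). The final step of the proof is the one used in Niemiro's Theorem 5.

**Lemma 3.** *Almost surely, for $s,t\le2^{b+1}$ and $|\alpha|,|\beta|\le\delta$,*
$$|K_t(\alpha)-K_s(\beta)|\lesssim\big(2^b|\alpha-\beta|+|t-s||\beta|+1\big)^{1/2},\tag{4.3}$$
*and, for $t\in I_b$,*
$$|t\alpha_t+S_t+K_t(-S_t/t)|\lesssim2^{b/8}.\tag{4.4}$$

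*Proof.* Let $\mathcal L_b=\{\alpha\in2^{-b}\mathbb Z^d:|\alpha|\le\delta\}$. By Lemma 2, for $i\le2^{b+1}$ we have $|h_i|\lesssim1$ and $\mathbf E|h_i(\alpha,Z)-h_i(\beta,Z)|^2\lesssim|\alpha-\beta|$. So (4.1) gives (4.3) for $\alpha,\beta\in\mathcal L_b$.

For general $\alpha$, round its coordinates toward zero to get $\alpha'\in\mathcal L_b$. Then $|K_t(\alpha)-K_t(\alpha')|$ is at most $C$ plus the sum, over $i\le2^{b+1}$, of the variables $\Omega(\alpha',\sqrt d\,2^{-b},Z_i)$, truncated in the same way as $g_i$. This sum has bounded mean. By (4.1), it is $\lesssim1$ for all $\alpha'$ simultaneously. This proves (4.3).

Put $\hat\alpha=-(S_t+K_t(-S_t/t))/t$. Since $|S_t|\lesssim2^{b/2}$ and $K_t(0)=0$, (4.3) gives $|\hat\alpha+S_t/t|\lesssim2^{-3b/4}$. For $|\alpha-\hat\alpha|\le2^{-3b/4}$, (4.2) gives
$$\sum_{i\le t}g(\alpha,Z_i)-t(\alpha-\hat\alpha)=t\big(G(\alpha)-\alpha\big)+K_t(\alpha)-K_t(-S_t/t)+O(1).$$
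By (vi) and (4.3), the right side has norm at most some $\epsilon_b\lesssim2^{b/8}$. Thus a subgradient of $Q_t$ points strictly outward at every point of the sphere $|\alpha-\hat\alpha|=2\epsilon_b/t$. The minimum of $Q_t$ is therefore attained, and only inside this sphere. □

We next separate the observations that produce $K_t$ from those that produce most of $S_t$. By appending an independent uniform variable to $Z$, we may assume that its law has no atoms. Put
$$p_b=2^{-b/4},\qquad r_b=b2^{-b/2}.$$
For $b\ge b_0$, Markov's inequality allows us to choose a set $E_b$ with
$$\mathbf P(Z\in E_b)=p_b,\qquad \Omega(0,r_b,z)\le Cr_b/p_b\lesssim2^{-b/4}\quad\text{for }z\notin E_b.\tag{4.5}$$
Label $i\in I_b$ *rough* if $Z_i\in E_b$, and *smooth* otherwise. Call $I_b$ *regular* if $b\ge b_0$ and every interval $J\subset I_b$ satisfies
$$\big|\#\{\text{rough }i\in J\}-p_b|J|\big|\le(b+1)^2\big(\sqrt{p_b|J|}+1\big).\tag{4.6}$$
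By (4.1), almost surely all but finitely many blocks are regular.

We take $b_0\ge2$ large enough for the following to hold when $b\ge b_0$:

- $p_b\le1/2$, $r_b\le\delta$, and $r_b$ is decreasing;
- for $i\in I_b$, the covariance of $g_i(0,Z)$ given $Z\notin E_b$ lies between $V/2$ and $2V$;
- under (4.6), at most half of the indices are rough in any interval of length at least $2^{b/2}$.

Let $\mathcal R$ be the set of rough indices in regular blocks. Given the labels, the observations are independent, and $Z_i$ has the law $\pi_b=\mathbf P(Z\in\cdot\mid Z\in E_b)$ for $i\in\mathcal R\cap I_b$. For such $i$, put
$$a_i(z)=g_i(0,z)-\int g_i(0,\cdot)\,d\pi_b,\qquad k_i(\alpha,z)=h_i(\alpha,z)-\int h_i(\alpha,\cdot)\,d\pi_b .$$
Then $k_i(0,z)=0$, and
$$|a_i|+|k_i|\lesssim1,\qquad\int|k_i(\alpha,\cdot)-k_i(\beta,\cdot)|\,d\pi_b\le C|\alpha-\beta|/p_b.\tag{4.7}$$
Write $A_t=\sum_{i\in\mathcal R,\,i\le t}a_i(Z_i)$.

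**Lemma 4.** *There are sequences $D_t$ and $B_t=\gamma_1+\dots+\gamma_t$ with the following properties.*

(a) *$D$ is a function of the labels, $D_0=0$, and $|D_t-D_s|\lesssim|t-s|^{1/2}$ for all $s,t\le2^{b+1}$.*

(b) *Given the labels, the $\gamma_i$ are independent of each other and of $(Z_i)_{i\in\mathcal R}$. They vanish for $i\in\mathcal R$. The others are centered normal, with a covariance that is constant on each block and lies between $V/2$ and $2V$.*

(c) *Almost surely, for $t\in I_b$ and $\alpha\in\mathcal L_b$ with $|\alpha|\le r_b$,*
$$|S_t-D_t-B_t-A_t|\lesssim2^{b/8},\qquad\Big|K_t(\alpha)-\sum_{i\in\mathcal R,\,i\le t}k_i(\alpha,Z_i)\Big|\lesssim2^{b/8}.$$

*Proof.* Irregular blocks contribute $O(1)$ to the expressions in (c). In these blocks, take new independent $N(0,V)$ vectors as the $\gamma_i$.

In a regular block $I_c$, split each centered summand of $S_t$ or $K_t(\alpha)$ into its conditional mean given the label and the remainder. The conditional mean equals $(\mathbf 1\{i\text{ rough}\}-p_c)\mu_c$, where $\mu_c$ is the difference between the means on $E_c$ and on its complement.

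For $S_t$ we have $|\mu_c|\lesssim_c1$. We let $D_t$ be the sum of these conditional means, and (a) follows from (4.6). For $K_t(\alpha)$ we have $|\mu_c|\le Cr_b/p_c$. By (4.6), the conditional means then add up to
$$\lesssim\sum_{c\le b}(p_c2^c)^{1/2}\,r_b/p_c\lesssim2^{b/8}.$$

The remainders at rough indices are $a_i$ and $k_i$. At smooth indices of $I_c$, the remainders for $K_t(\alpha)$ are $\lesssim2^{-c/4}$ by (4.5), and their first absolute moments are at most $Cr_b$. Their second moments add up to $\lesssim\sum_{c\le b}2^{3c/4}r_b\lesssim2^{b/4}$. By (4.1), applied given the labels, their sum is $\lesssim2^{b/8}$.

It remains to treat the smooth remainders for $S_t$. The smooth observations of $I_c$ can be taken to be the first terms of an iid sequence of length $2^c$, independent of the labels and of the rough observations. Apply Lemma 1 to the centered truncated scores of this sequence, independently for different $c$, and use the resulting normal vectors as the $\gamma_i$. The error in block $c$ exceeds $2^{c/8}$ with probability $\lesssim_c2^{-c}$. The Borel–Cantelli lemma completes the proof. □

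We now construct a chain of random sequences in which $K_t$ is introduced one time scale after another. For $j\ge0$, put
$$m_j(b)=2^{\max(b-j,\lceil b/2\rceil)},\qquad m_j'(b)=2^{\max(\lceil3b/4\rceil-j,\lceil b/2\rceil)}.$$
The grid $\mathcal T_j$ consists of $0$ and the multiples of $m_j(b)$ in $I_b$, for all $b$. The grid $\mathcal T_j'$ is defined in the same way from $m_j'$. Both increase to a grid $\mathcal T$ with mesh $2^{\lceil b/2\rceil}$. A *cell* is an interval between consecutive points of a grid. Let $\Pi_j$, $\Pi_j'$ and $\Pi$ denote linear interpolation from $\mathcal T_j$, $\mathcal T'_j$ and $\mathcal T$.

Let $B^\circ$ be $B$ minus its conditional mean given the labels and $(B_t)_{t\in\mathcal T}$. Then $B^\circ$ vanishes on $\mathcal T$ and, given the labels, is independent of $(B_t)_{t\in\mathcal T}$. Define
$$X^0=D+B^\circ+\Pi B+\Pi_0'A .$$

For $1\le k\le b/2$, number the points of $\mathcal T_k\cap I_b$ by $q=1,\dots,2^k$. Let $q^-$ be $q$ with its last binary digit 1 replaced by 0. Define a noise $N^k$ on these points by setting $N^k(0)=0$ and taking the differences $N^k(q)-N^k(q^-)$ to be $N(0,m_k(b)I)$. All these differences are independent of each other and of everything above. Each value of $N^k$ is a sum of at most $k+1$ of them. Put
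$$y^k_t=X^0_t+N^k_t,\qquad t\in\mathcal T_k\cap I_b .$$

If $|y_t^k/t|\le\delta$, let $\beta^k_t\in\mathcal L_b$ be $-y^k_t/t$ with its coordinates rounded toward zero. Otherwise, let $\beta_t^k=0$. Put $\beta^0=0$, and on $I_b$ put $\beta^k=\beta^{\lfloor b/2\rfloor}$ for $k>b/2$.

Finally, with $e_i(t)=\mathbf 1\{t\ge i\}$, define
$$v_i^j(z)=a_i(z)\,\Pi_j'e_i+\Pi_j\big[e_i\,k_i(\beta^j,z)\big],\qquad X^j=D+B^\circ+\Pi B+\sum_{i\in\mathcal R}v_i^j(Z_i).\tag{4.8}$$
For $j=0$ this agrees with the earlier definition. On $I_b$, we have $v_i^j=v_i^{j-1}$ unless $b\ge2j$. Hence $X^j$ is eventually constant in $j$ on each block, and we denote its limit by $X^\infty$.

In Lemmas 5 and 6, probabilities are conditional on the labels and on $B^\circ$. The constants do not depend on these, nor on $j$. For $i\in\mathcal R$, let $Z_i'$ be an independent copy of $Z_i$.

**Lemma 5.** (a) *There are numbers $\rho_j(b)\lesssim2^{-b}m_j(b)^{1/2}$ such that, outside an event of probability $C2^{-4b}$,*
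$$|\beta_t^j+X^0_s/s|\le\rho_j(b)$$
*for all $j\ge0$ and all $t\in\mathcal T_j\cap\bar I_b$, $s\in\mathcal T\cap\bar I_b$ with $|t-s|\le m_j(b)$. In particular, $|X^0_s/s|+|\beta^j_t|\lesssim2^{-b/2}$.*

(b) *Fix $j$ and $i\in\mathcal R\cap I_c$ with $c\le b$, and let $z$ be $Z_i$ or $Z_i'$. Outside an event of probability $C2^{-4b}$, the total variation of $t\mapsto g_i(\beta_t^j,z)$ along $\mathcal T_j\cap\bar I_b$ is $\lesssim2^{b/4}$.*

*Proof.* By enlarging $C$, we may assume that $b$ is large.

(a) For $s<t$, the weights $\Pi_0'e_i(t)-\Pi_0'e_i(s)$ lie in $[0,1]$, and their sum over all $i$ is $t-s$. We apply (4.1), Lemma 4(a) and normal tail bounds. With the required probability, they give $|X_t^0-X_s^0|\lesssim|t-s|^{1/2}$ for all $s,t\in\mathcal T$ up to $2^{b+1}$. They also show that the noise entering $\beta_t^j$ is $\lesssim m_j(b)^{1/2}$. Therefore
$$|X_s^0/s|\lesssim2^{-b/2},\qquad|X_t^0/t-X_s^0/s|\lesssim2^{-b}m_j(b)^{1/2}.$$
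The first bound is the case $j=0$. For $j\ge1$, the cutoff at $\delta$ is inactive and the rounding error is at most $C2^{-b}$. This proves (a).

(b) We may assume $\Gamma(z)\le(c+1)^2$, since otherwise $g_i(\cdot,z)=0$. Let $t_0<t_1<\cdots$ be the points of $\mathcal T_j\cap\bar I_b$. There are at most $2^{b/2}+1$ of them. Put
$$\chi_q=\Omega\big(-X^0_{t_q}/t_q,\rho_j(b),z\big)\,\mathbf 1\{|X^0_{t_q}/t_q|\le\delta\}.$$
By (a) and Lemma 2(a), it is enough to bound $\sum_q\chi_q$.

Condition on the rough observations and on $Z_i'$, and let $\mathcal F_q$ be generated by $B$ up to time $t_q$. For $q'>q$, the law of $X^0_{t_{q'}}/t_{q'}$ given $\mathcal F_q$ is normal, with covariance at least $C^{-1}(q'-q)m_j(b)4^{-b}I$. Lemma 2 gives $\chi_q\lesssim1$ and $\mathbf E(\chi_{q'}\mid\mathcal F_q)\lesssim(q'-q)^{-1/2}$. Hence, for all $q$,
$$\mathbf E\Big(\sum_{q'\ge q}\chi_{q'}\Bigm|\mathcal F_q\Big)\le M,\qquad M\lesssim2^{b/4}.$$

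We finish with the argument of Khas'minskii (1959). Ordering the indices and conditioning successively gives $\mathbf E(\sum\chi_q)^k\le k!M^k$. Thus $\mathbf E\exp(\sum\chi_q/2M)\le2$, and Markov's inequality proves (b). □

Fix a horizon $2^J$, an integer $j\ge1$ and $\theta\in[0,1]$. From now on, consider only times $1\le t\le2^J$, and put
$$X=(1-\theta)X^{j-1}+\theta X^j.$$
Let $Y$ be the vector of all $y_t^k$ with $k\le j$, and call $R=(Y,(X_t)_{t\in\mathcal T})$ the *record*. It determines $\beta^{j-1}$, $\beta^j$ and the whole path $X$.

Given the rough observations, $R$ has a positive density, as the next proof shows. Let $\Lambda_i$ be the ratio, evaluated at $R$, of this density with $Z_i$ replaced by $Z_i'$ to the original density. Put
$$\varepsilon_j(b)=2^{b/8}m_j(b)^{-1/2}\le2^{-b/8}.$$
For $c\le b$ we have $2^{(b-c-1)/2}\le m_j(b)/m_j(c)\le2^{b-c}$, and so
$$\varepsilon_j(b)\le C2^{-(b-c)/8}\varepsilon_j(c),\qquad2^c\varepsilon_j(c)\le2^{-5(b-c)/8}\,2^b\varepsilon_j(b).\tag{4.9}$$

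**Lemma 6.** *For $i\in\mathcal R\cap I_c$ there is a number $\eta_i\le1$ with $\eta_i\lesssim_c\varepsilon_j(c)$ such that*
$$\mathbf P(|\log\Lambda_i|>\eta_i)\le C2^{-4c}.$$
*The constants do not depend on $J$, $j$ or $\theta$.*

*Proof.* On the grid, we can write
$$Y=M_1+\Xi_1,\qquad X=M_2(Y)+\Xi_2 .$$
Here $\Xi_1$ consists of the vectors $B_t+N_t^k$, and $\Xi_2$ of the vectors $B_t$. The vector $M_1$ and the function $M_2$ are determined by the rough observations. The normal vector $\Xi=(\Xi_1,\Xi_2)$ is nondegenerate and independent of these observations. If $\varphi$ is its density, the record has the density $\varphi(y-M_1,x-M_2(y))$.

Choose a block lower triangular matrix $T$ such that $\zeta=(\zeta_1,\zeta_2)=T\Xi$ is standard normal. Let $\Delta=(\Delta_1,\Delta_2)$ be the image under $T$ of the change in $(M_1,M_2(Y))$ when $Z_i$ is replaced by $Z_i'$ and $Y$ is held fixed. Then
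$$\log\Lambda_i=\zeta_1^{\mathrm T}\Delta_1+\zeta_2^{\mathrm T}\Delta_2-|\Delta|^2/2 .$$
The vector $\Delta_1$ is independent of $\zeta_1$, and $\Delta_2$ is independent of $\zeta_2$. Hence, outside an event of probability $Ce^{-c^2/2}$,
$$|\log\Lambda_i|\le2c|\Delta|+|\Delta|^2/2.\tag{4.10}$$

Let $x$ be the change in $(1-\theta)v_i^{j-1}+\theta v_i^j$, and $x^0$ the change in $v_i^0$. These changes amount to shifting $B$ by $x$ and every $N^k$ by $x^0-x$. The increments of $B$ and the differences that define the $N^k$ are independent. At least half of the indices in each cell lie outside $\mathcal R$. Therefore
$$|\Delta|^2\le\sum_{b\ge c}\Big(C\,\mathcal E_b(x)+\sum_{1\le k\le j\wedge b/2}\mathcal E_{b,k}(x^0-x)\Big),$$
where
$$\mathcal E_b(x)=\sum_{\text{cells }(s,t]\text{ of }\mathcal T\text{ in }\bar I_b}\frac{|x_t-x_s|^2}{t-s},\qquad\mathcal E_{b,k}(x)=\sum_{q=1}^{2^k}\frac{|x(q)-x(q^-)|^2}{m_k(b)},$$
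with the convention $x(0)=0$ in the last sum.

Suppose that a sequence has maximum norm $u$ and total variation $w$ on $\bar I_b$. If it is linear on the cells of a subgrid of $\mathcal T$ with mesh $m$, then $\mathcal E_b\le2uw/m$. The intervals $(q^-,q]$ form $k+1$ families of disjoint intervals, so $\mathcal E_{b,k}\le2(k+1)u(u+w)/m_k(b)$.

The centering terms cancel in $x$ and $x^0$. These two sequences are therefore combinations, with coefficients $\lesssim_c1$, of a bounded number of sequences of two kinds.

- The first kind is $\Pi_l'e_i$ with $l\le j$. Here $u,w\le1$, and the mesh is at least $m_j'(b)\ge2^{-b/4}m_j(b)$.
- The second kind is $\Pi_l[e_i\,h_i(\beta^l,z)]$ with $l\in\{j-1,j\}$ and $z\in\{Z_i,Z_i'\}$. Here $u\lesssim1$, the mesh is at least $m_j(b)$, and $w\lesssim2^{b/4}$ by Lemma 5(b).

In both cases the contribution of block $b$ is $\lesssim2^{b/4}/m_j(b)=\varepsilon_j(b)^2$. Sum over $b\ge c$ and use (4.9). This gives $|\Delta|\lesssim_c\varepsilon_j(c)$ outside an event of probability $C2^{-4c}$.

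For large $c$, the lemma now follows from (4.10). For the remaining values of $c$, it holds after enlarging $C$. □

For a sequence $x$, put
$$\|x\|=\sup_t|x_t|/w_t,\qquad w_t=(b+1)^\kappa2^{b/8}\quad\text{for }t\in I_b .$$

**Lemma 7.** *If $\kappa$ is large enough, the laws of $X^\infty$ and $X^0$ have a coupling under which $\mathbf E\|X^\infty-X^0\|<\infty$. The same is true with $X^\infty$ replaced by $\tilde X=D+B^\circ+\Pi B+\Pi A$.*

*Proof.* Keep the horizon $2^J$. Let $F$ be a continuously differentiable function of the path that is 1-Lipschitz for $\|\cdot\|$, so that $\sum_tw_t|\partial_tF|\le1$. We show that, given the labels and $B^\circ$,
$$\Big|\frac{d}{d\theta}\mathbf EF(X)\Big|\le Cj^{-2}.\tag{4.11}$$

Let $u_{i,t}(z)$ be the value of $v_i^j(z)-v_i^{j-1}(z)$ at time $t$. It is a function of $Y$ and $z$, and it vanishes for $t\in I_b$ unless $b\ge2j$. The derivative in (4.11) equals $\sum_{i\in\mathcal R}\mathbf E\Psi_i(R,Z_i)$, where
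$$\Psi_i(R,z)=\sum_t\partial_tF(X)^{\mathrm T}u_{i,t}(z).$$
For $i\in I_c$, we have $|\Psi_i|\lesssim_c2^{-j/4}$.

Weighting the probability by $\Lambda_i$ interchanges the roles of $Z_i$ and $Z_i'$. The copy $Z_i'$ is independent of $R$, and $u_{i,t}$ has mean zero under $\pi_c$ for each value of $Y$. Thus
$$\mathbf E\,\Psi_i(R,Z_i)\Lambda_i=\mathbf E\,\Psi_i(R,Z_i')=0 .$$
The event $\{|\log\Lambda_i|>\eta_i\}$ is invariant under the interchange, and on its complement $|1-\Lambda_i|\le2\eta_i\Lambda_i$. By Lemma 6,
$$|\mathbf E\Psi_i(R,Z_i)|=|\mathbf E\,\Psi_i(R,Z_i)(1-\Lambda_i)|\le2\eta_i\,\mathbf E|\Psi_i(R,Z_i')|+C2^{-3c}2^{-j/4}.$$
Summing over $i$, we obtain
$$\Big|\frac{d}{d\theta}\mathbf EF(X)\Big|\le2\,\mathbf E\max_t\frac{U_t}{w_t}+C2^{-j/4},\qquad U_t=\sum_c\sum_{i\in\mathcal R\cap I_c}\eta_i\int|u_{i,t}|\,d\pi_c .\tag{4.12}$$

Let $t\in I_b$, and write $m=m_j(b)$ and $\varepsilon=\varepsilon_j(b)$, so that $\varepsilon m^{1/2}=2^{b/8}$. Suppose that the bounds of Lemma 5(a) hold for this $b$. There are three contributions to $U_t$.

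1. The term $a_i(\Pi_j'-\Pi_{j-1}')e_i(t)$ vanishes unless $i$ lies in the cell of $\mathcal T_{j-1}'$ that contains $t$. By (4.6), the number of rough indices in this cell is $\lesssim p_bm_j'(b)\le Cm^{1/2}$. Their contribution is $\lesssim\varepsilon m^{1/2}$.

2. The rest of $u_{i,t}$ is an average of differences
$$e_i(s)k_i(\beta^j_s,z)-e_i(s')k_i(\beta^{j-1}_{s'},z),$$
with $s$ and $s'$ in the closure of the cell of $\mathcal T_{j-1}$ that contains $t$. If $i\in I_c$ precedes this cell, then $e_i(s)=e_i(s')=1$. By (4.7) and Lemma 5(a), the norm of the difference has integral $\lesssim2^{-b}m^{1/2}/p_c$. The set $\mathcal R\cap I_c$ has $\lesssim p_c2^c$ elements. By (4.9), the contribution is
$$\lesssim\sum_{c\le b}2^c\varepsilon_j(c)\,2^{-b}m^{1/2}\le C\varepsilon m^{1/2}.$$

3. There are $\lesssim p_bm$ rough indices inside that cell. For each of them, the integral is $\lesssim2^{-b/2}/p_b$. Their contribution is $\lesssim\varepsilon m2^{-b/2}\le\varepsilon m^{1/2}$.

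Hence $U_t\lesssim2^{b/8}$ for all $t\in I_b$, outside an event of probability $C2^{-4b}$. On that event we still have $U_t\lesssim2^b$. Moreover, $U_t=0$ for $b<2j$. None of these bounds involves $\kappa$, so (4.12) implies (4.11) once $\kappa$ is large enough.

Integrate (4.11) over $\theta$, sum over $j$, and average over the labels and $B^\circ$. This gives $|\mathbf EF(X^\infty)-\mathbf EF(X^0)|\le C$, with $C$ independent of $J$. By mollification, the bound holds for all 1-Lipschitz $F$. The Kantorovich–Rubinstein theorem then provides a coupling with
$$\mathbf E\max_{t\le2^J}|X_t^\infty-X_t^0|/w_t\le C .$$

The couplings of the two laws on $(\mathbf R^d)^{\mathbb N}$ form a weakly compact set. Those that satisfy the last inequality form nonempty closed subsets, which decrease with $J$. Any coupling in their intersection proves the first assertion. The second follows by the same proof with every $k_i$ replaced by zero. □

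**Proof of Theorem 1.** We first show that, almost surely, for $t\in I_b$,
$$|\tilde X_t-S_t|\lesssim2^{b/8},\qquad|X_t^\infty+t\alpha_t|\lesssim2^{b/8}.\tag{4.13}$$

On a cell of $\mathcal T$, the sequence $B-B^\circ$ interpolates $B$ linearly in the number of indices outside $\mathcal R$. The proportion of rough indices in the cell is $\lesssim2^{-b/4}$, and the increment of $B$ over the cell is $\lesssim2^{b/4}$. Thus $|B-B^\circ-\Pi B|\lesssim1$. By (4.1) and (4.6),
$$|A-\Pi A|\lesssim(p_b2^{b/2})^{1/2}=2^{b/8},\qquad|A-\Pi_0'A|\lesssim(p_b2^{3b/4})^{1/2}=2^{b/4}.$$
Lemma 4(c) now gives the first part of (4.13), and also $|X_t^0-S_t|\lesssim2^{b/4}$.

Let $s$ be an endpoint of the cell of $\mathcal T$ that contains $t$, and let $\beta_s^\infty$ be the final value of $\beta_s^j$. Almost surely, $|S_t-S_s|\lesssim2^{b/4}$. With Lemma 5(a), this gives
$$|\beta_s^\infty+S_t/t|\lesssim2^{-3b/4}.$$
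By the law of the iterated logarithm, $\beta_s^\infty$ is eventually small enough for Lemma 4(c) to apply at time $s$. That lemma and (4.3) yield
$$\Big|\sum_{i\in\mathcal R,\,i\le s}k_i(\beta_s^\infty,Z_i)-K_t(-S_t/t)\Big|\lesssim2^{b/8}.$$
The difference $X_t^\infty-\tilde X_t$ is an average of these sums at the two endpoints. Together with (4.4), this proves the second part of (4.13).

Call two random sequences *close* if their laws have a coupling under which their difference is almost surely $O(t^{1/8}(\log t)^\kappa)$, for some constant $\kappa$. By the gluing lemma, this relation is transitive. By (4.13) and Lemma 7, each of the sequences
$$(-t\alpha_t),\qquad X^\infty,\qquad X^0,\qquad\tilde X,\qquad(S_t)$$
is close to the next one. Hence the first is close to the last. The transfer theorem [Kallenberg (2002), Theorem 6.10] realizes this coupling on an extension of the original space, which proves (3.1).

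Finally, Lemma 1, applied independently in each block, shows that $(S_t)$ is close to a Brownian motion with covariance $V$, sampled at the integers. □

**Proof of Theorem 2.** The idea is that the time spent by a Brownian path at different levels is too evenly distributed to match the random spacings of the sample.

Write the observations as quantile transforms of uniform variables. The maximal uniform spacing is $O(t^{-1}\log t)$ almost surely. By this fact and Taylor's formula, we may assume that $Z$ is uniform on $(0,1)$ and that $\alpha_t$ is the order statistic of rank $\lceil\tau t\rceil$. Put $T_t=t(\alpha_t-\tau)$. The same fact gives $T_t-T_{t-1}=O(\log t)$ almost surely.

Suppose that $T_t-S_t'=o(t^{1/8})$ with positive probability. Then the summands of $S'_t$ are $o(t^{1/8})$ with positive probability. By the Borel–Cantelli lemma, they have a finite eighth moment. Their mean is zero by the law of large numbers. Their variance is positive, because $T_t$ obeys the law of the iterated logarithm.

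Under an eighth moment, Komlós, Major and Tusnády (1976) give a Brownian motion $W$ with $S_t'-W(t)=o(t^{1/8})$ almost surely. It is therefore enough to prove the following claim for every nondegenerate Brownian motion $W$: for each $\epsilon>0$ there is $c_0>0$ such that, for large $n$,
$$\mathbf P\Big(\max_{n<t\le2n}|T_t-W(t)|\le c_0n^{1/8}\Big)\le\epsilon.\tag{4.14}$$

For $u\in[1/2,1)$, put
$$\phi(u)=\sqrt n\,(\alpha_{\lceil n/u\rceil}-\tau),\qquad\psi(u)=uW(n/u)/\sqrt n .$$
By time inversion, $\psi$ is a Brownian motion whose law does not depend on $n$. Moreover,
$$\Delta:=\sup|\phi-\psi|\le n^{-1/2}\Big(\max_{n<t\le2n}|T_t-W(t)|+O_P(\log n)\Big).\tag{4.15}$$

Regard $u$ as uniformly distributed. Let $x_k$ and $y_k$, $0<k<\ell$, be the $k/\ell$-quantiles of $\psi(u)$ and $\phi(u)$, respectively. Here $\ell=\lceil an^{1/4}\rceil$, and $a$ will be chosen later. Then $|x_k-y_k|\le\Delta$. Define
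$$\Theta(x)=\sum_{k=1}^{\ell-3}|x_{k+2}-2x_{k+1}+x_k|^{1/3}.$$
Since the cube root is subadditive,
$$\Theta(y)\le\Theta(x)+\ell(4\Delta)^{1/3}.\tag{4.16}$$

*The Brownian quantiles.* The law of $\psi(u)$ has a continuous density $L$ with compact support, which is a multiple of the local time. It satisfies $\mathbf E|L(v)-L(v')|^4\le C|v-v'|^2$ [Revuz and Yor (1999), Chapter VI, §1]. By Kolmogorov's criterion, the oscillation of $L$ on an interval of length $1/\ell$ has mean at most $C\ell^{-1/2}$. Hence the oscillations on the intervals $[q/\ell,(q+1)/\ell]$, $q\in\mathbb Z$, add up to $O_P(\ell^{1/2})$.

Put $d_k=x_{k+1}-x_k$. By the mean value theorem, $d_k=1/(\ell L(z_k))$ for some $z_k\in[x_k,x_{k+1}]$. Each interval $[q/\ell,(q+1)/\ell]$ meets at most $\max L+3$ of the intervals $[x_k,x_{k+2}]$. Consequently $\sum_k|L(z_{k+1})-L(z_k)|=O_P(\ell^{1/2})$. Also,
$$|d_{k+1}-d_k|=\ell\,d_kd_{k+1}|L(z_{k+1})-L(z_k)|,\qquad\sum_kd_k\le2\sup|\psi| .$$
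Hölder's inequality now gives $\Theta(x)=O_P(\ell^{1/2})$. So there is $M$, independent of $a$ and $n$, such that with probability at least $1-\epsilon/4$,
$$\Theta(x)\le M\ell^{1/2},\qquad\min_kd_k\ge1/(M\ell).\tag{4.17}$$

*The sample quantiles.* The order statistics of $Z_1,\dots,Z_{2n}$ are independent of the ranks. We may write them as $\sigma_r/\sigma_{2n+1}$, where the $\sigma_r$ are partial sums of iid standard exponential variables, independent of the ranks.

For $t\le2n$, the ranks determine which of these order statistics equals $\alpha_t$. Hence
$$y_k=\sqrt n\,(\sigma_{r_k}/\sigma_{2n+1}-\tau),$$
where $r_1\le r_2\le\cdots$ are functions of the ranks. Given the ranks, the variables $G_k=\sigma_{r_{k+1}}-\sigma_{r_k}$ are independent gamma variables with shapes $n_k=r_{k+1}-r_k$. With probability tending to 1,
$$n\le\sigma_{2n+1}\le3n,\qquad G_k\le2n_k+2\log n\quad\text{for all }k.\tag{4.18}$$

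If $n_k\ge1$, the density of $G_k$ is at most $Cn_k^{-1/2}$. Thus $\mathbf P(|G_{k+1}-G_k|<\eta\sqrt{n_k})\le C\eta$ for every $k$. By Markov's inequality, we can choose $\eta>0$, depending only on $\epsilon$, so that with probability at least $1-\epsilon/4$,
$$|G_{k+1}-G_k|\ge\eta\sqrt{n_k}\quad\text{for at least half of the }k\le\ell-3.\tag{4.19}$$

*Comparison.* Suppose that (4.17)–(4.19) hold, that $\Delta\le n^{-3/8}$, and that $n$ is large. Then $y_{k+1}-y_k\ge1/(2M\ell)$, so (4.18) gives $n_k\ge\sqrt n/(5M\ell)$ for all $k$. By (4.19),
$$\Theta(y)\ge c_1\ell\,(n^{-1/4}\ell^{-1/2})^{1/3},$$
where $c_1>0$ depends only on $M$ and $\eta$. Inserting this and (4.17) into (4.16), we get
$$(4\Delta)^{1/3}\ge\big(c_1a^{-1/6}-Ma^{-1/2}+o(1)\big)n^{-1/8}.$$

Choose $a$ so large that $c_1a^{-1/6}>Ma^{-1/2}$. Then, for some $c_2>0$ and all large $n$, we have $\Delta\ge c_2n^{-3/8}$ with probability at least $1-3\epsilon/4$. By (4.15), this proves (4.14). □

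## 5. Examples

The first three examples satisfy the conditions of Theorem 1. The fourth shows that (vii) cannot be omitted.

**Example 1.** *LAD and quantile regression.* Let $z=(x,y)$ and
$$f(\alpha,z)=(x^{\mathrm T}\alpha-y)_+-(-y)_+-\tau x^{\mathrm T}\alpha .$$
Assume that $|x|$ has an exponential moment. Assume also that the conditional density $p(y\mid x)$ is bounded and Lipschitz in $y$, uniformly in $x$. Then
$$\mathbf D^2Q(\alpha)=\mathbf E\,p(x^{\mathrm T}\alpha\mid x)\,xx^{\mathrm T}$$
is Lipschitz. If this matrix is positive definite at $\alpha_*$, then so is $\mathbf Exx^{\mathrm T}$, and $V\ge\min(\tau,1-\tau)^2\,\mathbf Exx^{\mathrm T}$. The design may be discrete, and the linear model may be misspecified.

**Example 2.** *Multivariate location.* Let $f(\alpha,z)=\varphi(\alpha-z)-\varphi(-z)$, where $\varphi$ is any convex Lipschitz function, for instance any norm. Suppose that $Z$ has a twice continuously differentiable density $p$ with integrable first and second derivatives. Then $\mathbf DQ=\mathbf D\varphi*p$ has a Lipschitz derivative.

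Thus (iv)–(vi) hold whenever $H$ is positive definite. Condition (vii) then follows from the identity
$$e^{\mathrm T}He=\int e^{\mathrm T}g(\alpha_*,z)\;e^{\mathrm T}\mathbf Dp(z)\,dz ,$$
whose right side would vanish if $e^{\mathrm T}Ve=0$.

**Example 3.** *Linear discrimination.* Niemiro (1992) pointed to discriminant analysis as a source of nonsmooth convex criteria. Let $Z$ be a feature vector multiplied by its class label $\pm1$, and let $f(\alpha,z)=(1-\alpha^{\mathrm T}z)_+$. Suppose that $Z$ is nondegenerate normal with nonzero mean.

Then $\alpha_*\ne0$, and $Q$ is infinitely differentiable near $\alpha_*$. The Hessian is a positive multiple of $\mathbf E(ZZ^{\mathrm T}\mid\alpha_*^{\mathrm T}Z=1)$, and $V=\mathbf EZZ^{\mathrm T}\mathbf 1\{\alpha_*^{\mathrm T}Z<1\}$. Both matrices are positive definite.

**Example 4.** *A singular score.* Let $U$ be uniform on $(-1,1)$, and let $\epsilon$ be an independent random sign. For $\alpha=(a_1,a_2)$ and $Z=(U,\epsilon)$, put
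$$f(\alpha,Z)=\tfrac12|\alpha|^2-\epsilon a_1+|a_1+a_2-U|+(a_1+a_2)\operatorname{sign}U .$$
Conditions (i)–(vi) hold with $\alpha_*=0$, but $g(0,Z)=(-\epsilon,0)$.

Lemma 3 does not use (vii). It shows that the second coordinate of $nH\alpha_n$ equals, up to sign and an error $n^{1/8+o(1)}$, twice the centered number of the $U_i$, $i\le n$, between $0$ and $\sum_{i\le n}\epsilon_i/(3n)$. This coordinate is therefore of exact order $n^{1/4}$ in probability. A random walk that is $o_P(n^{1/2})$ vanishes identically. Hence no iid sums approximate $\sqrt n\,\alpha_n$ with the error $o(n^{-1/4})$.
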